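# The Exact Number of Matrix Products Needed to Simulate 2-WL Uniformly

Claude

*Autonomous unpublished manuscript*

## Abstract

The PPGN architecture implements the 2-Weisfeiler-Leman (2-WL) test by multiplying matrices. Hordan, Amir and Dym showed that $T(2d+1)$ matrix products simulate $T$ iterations of the test uniformly on any $d$-dimensional family of weighted graphs. We determine how far this bound can be improved. Firstly, we show that $T+d$ products suffice. Secondly, we show that $T+d$ are necessary, even with arbitrary continuous layers, unlimited memory and an arbitrary readout. With $\Delta$ products per layer, the optimal depth is exactly $T+\lfloor d/\Delta\rfloor$. Finally, we show that natural domains attain this worst case up to a constant factor. Two iterations on all $n$-node weighted graphs take $\Theta(n^2)$ products. A constant number of iterations takes $\Theta(n)$ products on point clouds in $\mathbb R^6$, and on point clouds in $\mathbb R^3$ with a distance cutoff.

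## 1 Introduction

Graph neural networks (GNNs) that match the 2-WL test are a standard way to go beyond message passing. A prominent example is PPGN (Maron et al., 2019), which stores a feature for each pair of nodes and spends one $n\times n$ matrix product on each channel of each layer.

In geometric applications the inputs vary continuously, so one network has to separate uncountably many graphs. Hordan et al. (2024, Theorem 4.2) proved that this is possible. On a family of dimension $d$, an analytic PPGN with $T$ layers of width $2d+1$ matches $T$ iterations of 2-WL for almost all parameters. This theorem underlies their WeLNet architecture, and when $d$ and $T$ are constants it gives a running time proportional to that of one matrix product. It raises three questions.

Firstly, the width $2d+1$ makes every layer injective on its own. Must the dimension of the family be paid for again in each layer?

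Secondly, must it be paid for at all? Counting dimensions shows that the *readout* needs about $d$ outputs, but the readout uses no matrix products. A hidden layer of width one already holds $n^2$ real numbers. If it confuses two pairs of nodes, other pairs or later layers may still tell the graphs apart.

Lastly, if some families do require many products, do these include the families on which the networks are used?

### 1.1 Contributions

**Contribution 1: Simulation with $T+d$ products.** For almost all parameters, the layers that lose information on any one input have total width at most $d$. Hence $T+d$ layers of width one suffice (Theorem 4.1).

**Contribution 2: A matching lower bound.** We construct families on which separation by the entire network depends on the messages received by a single pair of nodes. They give the exact number of products and the exact trade-off between depth and width (Theorem 5.1 and Corollary 5.2).

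**Contribution 3: Weighted graphs and point clouds.** We find the optimal order of growth for all weighted graphs, for point clouds in $\mathbb R^6$, and for 3D point clouds with a cutoff. These orders persist when matrix products are replaced by any other continuous aggregation (Section 6).

## 2 Related Work

**Simulating WL.** For discrete features, width one suffices for message passing (Amir et al., 2023; Bravo et al., 2024) and for PPGN (Hordan et al., 2024). For continuous features, the count $2d+1$ comes from Dym and Gortler (2024) and the finite witness theorem of Amir et al. (2023). It recurs in Hordan et al. (2023, 2024) and in the complete message-passing network of Dym et al. (2026). Our upper bound adapts the dimension argument behind these results to witnesses that depend on earlier witnesses.

**Lower bounds.** Loukas (2020), Aamand et al. (2022) and Cui et al. (2024) bound the size of message-passing networks by restricting the precision or the activation. For continuous maps, the Borsuk–Ulam theorem has been used to bound the dimension of a single pooling operation (Corso et al., 2020; Wagstaff et al., 2022; Syed et al., 2026). We use the same theorem. The new step is a reduction from a deep network with $n^2$ interacting aggregations per layer to just one of them. To our knowledge, no growing lower bound was known for the hidden layers of a continuous 2-WL network with an unrestricted readout.

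**Parity constructions.** Our examples modify the construction of Cai, Fürer and Immerman (1992) over the base graph $K_{2,3}$. That construction is usually used to produce graphs which WL cannot separate, whereas ours are separated by 2-WL. In particular, our bound in $\mathbb R^6$ does not rely on the incompleteness of 2-WL in that dimension (Delle Rose et al., 2023).

## 3 Problem Setup

### 3.1 Mathematical Notation

A weighted graph assigns a vector $\mathbf C_0(u,v)\in\mathbb R^D$ to each ordered pair of its $n$ nodes. These graphs form the space $\mathbb G_{n,D}=\mathbb R^{n\times n\times D}$. Double braces denote multisets, and $S^{p-1}$ is the unit sphere of $\mathbb R^p$.

A family $\mathcal X\subseteq\mathbb G_{n,D}$ has *dimension at most $d$* if it is covered by countably many smooth images of open subsets of $\mathbb R^d$. By stratification, this includes semialgebraic and $\sigma$-subanalytic sets of dimension at most $d$. All families in our lower bounds are semialgebraic.

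### 3.2 2-WL Tests

The test refines colors by
$$\mathbf C_t(u,v)=\Big(\mathbf C_{t-1}(u,v),\ \{\!\!\{(\mathbf C_{t-1}(u,x),\mathbf C_{t-1}(x,v))\}\!\!\}_x\Big).$$
Two graphs are *separated by $T$ iterations* if their multisets of colors $\mathbf C_T$ differ. Splitting a matrix product into halves gives the following fact by induction.

**(F)** If $A_1,\dots,A_r$, with $r\le2^t$, are obtained by applying fixed functions entrywise to $\mathbf C_0$, then $\mathbf C_t(u,v)$ determines $(A_1\cdots A_r)(u,v)$.

### 3.3 PPGN and Sum Networks

A *sum network* of depth $L$ and widths $\Delta_1,\dots,\Delta_L\ge1$ starts from $\mathbf c_0=\mathbf C_0$ and computes messages and features
$$\mathbf m_t(u,v)=\sum_x F_t\big(\mathbf c_{t-1}(u,x),\mathbf c_{t-1}(x,v)\big)\in\mathbb R^{\Delta_t},\qquad \mathbf c_t(u,v)=U_t\big(\mathbf c_{t-1}(u,v),\mathbf m_t(u,v)\big).$$
The maps $F_t,U_t$ are continuous, and the dimension of $\mathbf c_t$ is unrestricted. The output is an arbitrary function of the multiset of features $\mathbf c_L$. We write
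$$M_t(u,v)=\{\!\!\{(\mathbf c_{t-1}(u,x),\mathbf c_{t-1}(x,v))\}\!\!\}_x$$
for the multiset being aggregated. The *cost* of the network is $\Delta_1+\dots+\Delta_L$.

A PPGN has $F_t(y,z)=\phi_t(y)\odot\psi_t(z)$, where $\odot$ is the entrywise product. Its cost is its number of matrix products.

Fix an analytic non-polynomial activation $\rho$. In a *concatenating analytic PPGN*, the maps $\phi_t,\psi_t$ have the form $\rho(A\,\cdot+b)$, the output is $\sum_{u,v}\rho(A\mathbf c_L(u,v)+b)$, and $U_t$ is concatenation, as in Maron et al. (2019). Each of these affine maps has its own parameters.

A network *simulates $T$ iterations on $\mathcal X$* if it gives different outputs to every two graphs in $\mathcal X$ that are separated by $T$ iterations.

### 3.4 Extensions and Limitations

The cost counts aggregations, and does not charge for pointwise maps or the readout. Our lower bounds concern uniform separation by one network, not the approximation of a single prescribed function. We prove no lower bound for *untruncated* distance matrices in $\mathbb R^3$. The lower bounds of Section 6 remain valid if transposition and row, column and global pooling are free (Remark A.6).

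## 4 Simulation of 2-WL with $T+d$ Matrix Products

Our first result shows that the layers of a network can share the cost of the dimension.

**Theorem 4.1 (uniform simulation).** *Let $\mathcal X\subseteq\mathbb G_{n,D}$ have dimension at most $d$, and let $L\ge T\geq 1$. Suppose that any $L-T+1$ of the widths $\Delta_1,\dots,\Delta_L$ sum to at least $d+1$. Then for Lebesgue almost every choice of parameters, the concatenating analytic PPGN with these widths and $2d+1$ outputs simulates $T$ iterations on $\mathcal X$.*

*Proof idea.* The features retain the input. So two graphs with the same multiset of features have the same weights up to rearrangement, which leaves $d$ degrees of freedom instead of $2d$. A layer of width $\Delta$ that confuses two different multisets imposes $\Delta$ equations on the input. Equations from different layers are independent, and no input can satisfy more than $d$ of them. Thus on each input at least $T$ layers perform a full 2-WL iteration, although which layers do so depends on the input. ∎

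## 5 A Matching Lower Bound

We now show that inputs can indeed delay a network for this long.

**Theorem 5.1 (lower bound).** *Let $d\ge0$ and $1\le s\le T$. There is a family $\mathcal X_s\subseteq\mathbb G_{n,1}$ of undirected graphs, with $n\le6\cdot2^T+24(d+1)$, which is a union of two $d$-dimensional spheres and has the following property. For every sum network that simulates $T$ iterations on $\mathcal X_s$:*

*(a) if $s=T$, then $L\ge T$ and $\Delta_T+\dots+\Delta_L\ge d+1$;*

*(b) if $L=T$, then $\Delta_s\ge d+1$.*

*Proof idea.* Two parity gadgets are joined by three branches. Each branch contains both a straight and a twisted connection, with weights perturbed by $w$ and $-w$ respectively, where $w\in S^d$. The 2-WL test can follow the connections of one chosen weight and compare the parities of the gadgets.

In a network, this comparison can only take place at pairs with one node in each gadget. By symmetry, the messages at these pairs have the form $\alpha_t+\beta_tE$, where $E$ is a fixed scalar pattern. If every $\beta_t$ vanishes, changing the parity of a gadget leaves the multiset of features unchanged. The Borsuk–Ulam theorem makes $d$ coordinates of the $\beta_t$ vanish at once. Long branches make $\beta_1,\dots,\beta_{T-1}$ vanish automatically. ∎

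Call a sequence of widths *sufficient* for $(T,d)$ if, on every family of dimension at most $d$, some PPGN with these widths simulates $T$ iterations. The two theorems immediately give the following.

**Corollary 5.2 (exact complexity).** *For all $T\ge1$ and $d\ge0$:*

1. *The least cost of a sufficient sequence is $T+d$.*
2. *$L$ layers of width $\Delta$ are sufficient if and only if $L\ge T+\lfloor d/\Delta\rfloor$.*
3. *A sequence of length $T$ is sufficient if and only if every width is at least $d+1$.*

*The same statements hold with sum networks in place of PPGN.*

So at depth $T$ the width $2d+1$ can be lowered to $d+1$ and no further. Any additional saving requires more depth.

## 6 Weighted Graphs and Point Clouds

In this section, the *cost of simulation* is the least cost of a sum network that simulates the given number of iterations. All upper bounds are attained by concatenating analytic PPGNs.

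### 6.1 All Weighted Graphs

**Theorem 6.1.** *For $n\ge24$, the cost of simulating $T$ iterations on $\mathbb G_{n,D}$ obeys the following bounds.*

| Iterations | Lower bound | Upper bound |
|---|---|---|
| $T=1$ | $\lfloor (n-8)/12\rfloor D$ | $4nD+1$ |
| $T=2$ | $\lfloor n/24\rfloor(n/2-8)D$ | $n^2D+2$ |
| $T\ge3$ | $(n-21)^2D/2$ | $n^2D+T$ |

A network of cost $P$ computes $n^2P$ message entries. For scalar weights, uniform simulation of two iterations therefore takes $\Omega(n^4)$ operations, however fast matrices can be multiplied. By comparison, the combinatorial test runs on a given pair of graphs in $O(n^3\log n)$ operations per iteration.

### 6.2 Point Clouds

Hordan et al. (2024) suggest distance cutoffs as a way to reduce the running time. We encode a cloud with cutoff $\kappa>0$ by the weights $\min(\|x_u-x_v\|,\kappa)$.

**Theorem 6.2.**

*(a) On distance matrices of $n$ points in $\mathbb R^6$, the cost of simulating $T\ge1$ iterations lies between $\lfloor(n-8)/12\rfloor$ and $6n+T$.*

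*(b) There are absolute constants $n_0,T_0$ such that, on clouds of $n$ points in $\mathbb R^3$ with cutoff $\kappa$, the cost of simulating $T\ge T_0$ iterations lies between $\lfloor(n-n_0)/12\rfloor$ and $3n+T$.*

*Proof idea.* A regular tetrahedron, together with the three axes through its edge midpoints, is a parity gadget. In $\mathbb R^6$ we place two tetrahedra in orthogonal subspaces. In $\mathbb R^3$ we place them far apart and join them by chains of points. ∎

### 6.3 Other Aggregations

One might hope to do better with attention, maxima, or the sorting-based aggregation of Hordan et al. (2023). These can gain at most a constant factor.

**Theorem 6.3.** *Allow $\mathbf m_t(u,v)\in\mathbb R^{\Delta_t}$ to be any continuous function of $\mathbf c_{t-1}(u,v)$ and $M_t(u,v)$. Simulation on $\mathbb G_{n,D}$ still has cost $\Omega(nD)$ for $T=1$ and $\Omega(n^2D)$ for $T\ge2$. In both settings of Theorem 6.2 it has cost $\Omega(n)$.*

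## 7 Conclusion and Future Work

In the worst case, uniform simulation of 2-WL takes one matrix product per iteration and one per dimension of the data. For a fixed number $T\ge3$ of iterations on all weighted graphs, the leading constant lies between $1/2$ and $1$, and we have not determined it. It would also be useful to characterize all sufficient sequences of unequal widths, and to find the exact cost for $k$-WL with $k\ge3$.

## A Proofs

### A.1 The Upper Bound

**Lemma A.1.** *Let $Z\subseteq\mathbb R^d$ be open, and let $\theta=(\theta_1,\dots,\theta_N)$ range over a product $\Theta$ of Euclidean spaces. For $j\le N$, let $g_j(z,\theta_1,\dots,\theta_j)$ be a smooth real function that is analytic in $\theta_j$. Call $j$ a* miss *at $(z,\theta)$ if $g_j$ vanishes there but $g_j(z,\theta_1,\dots,\theta_{j-1},\cdot)$ is not identically zero. Then for almost every $\theta$, no $z\in Z$ has more than $d$ misses.*

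*Proof.* At a miss, $g_j$ vanishes to finite order in $\theta_j$. So some partial derivative $h_j$ of $g_j$ in the variables $\theta_j$, possibly $g_j$ itself, satisfies $h_j=0$ and $\nabla_{\theta_j}h_j\ne0$ there.

Fix a set $S$ of $d+1$ indices and a derivative $h_j$ for each $j\in S$. Let
$$W=\{(z,\theta): h_j=0\text{ and }\nabla_{\theta_j}h_j\ne0\text{ for all }j\in S\}.$$
The function $h_j$ does not depend on $\theta_{j'}$ for $j'>j$, so the gradients of the $h_j$ are linearly independent on $W$. Thus $W$ is a manifold of dimension $\dim\Theta-1$, or is empty, and its projection to $\Theta$ is null. Countably many such sets cover all points with more than $d$ misses. ∎

The next lemma is due to Amir et al. (2023) for vectors and to Hordan et al. (2024) for pairs.

**Lemma A.2.** *Two distinct finite multisets of vectors give different values of $\sum\rho(a\cdot y+b)$ for some $a,b$. Two distinct finite multisets of pairs of vectors give different values of $\sum\rho(a\cdot y+b)\rho(a'\cdot z+b')$ for some $a,b,a',b'$.*

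*Proof.* The functions $\rho(a\cdot y+b)$ span a dense subspace of the continuous functions on any compact set (Leshno et al., 1993). Hence they span all functions on a finite set, and their products span all functions on a product of two finite sets. These spans include the indicator of a point at which the multiplicities differ. ∎

**Proof of Theorem 4.1.** Let $z\mapsto G(z)$ be one of the smooth maps covering $\mathcal X$. Let $\pi$ be a permutation of the $n^2$ node pairs, and let $\pi G(z)$ be the graph obtained by rearranging the weights accordingly. For each layer $t$, choose two of the $2n^2$ node pairs of $G(z)$ and $\pi G(z)$, and call them $\mathbf u_t,\mathbf u'_t$.

Number the channels layer by layer, and let $\theta_j=(a,b,a',b')$ be the parameters of channel $j$. If this channel lies in layer $t$, let $g_j$ be the corresponding coordinate of $\mathbf m_t(\mathbf u_t)-\mathbf m_t(\mathbf u'_t)$. Lemma A.1 applies to these functions. There are countably many choices of the covering map, of $\pi$ and of the pairs, so almost every $\theta$ satisfies its conclusion for all of them. Fix such a $\theta$.

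Given $G\in\mathcal X$ and $\pi$, call layer $t$ *faulty* if two of the $2n^2$ pairs have different multisets $M_t$ but equal messages $\mathbf m_t$. In each faulty layer take these as $\mathbf u_t,\mathbf u'_t$. By Lemma A.2, every channel of every faulty layer is then a miss. So the faulty layers have total width at most $d$. By the assumption on the widths, at least $T$ layers are not faulty.

Suppose that $\mathbf c_{t-1}$ determines $\mathbf C_r$ on the $2n^2$ pairs. Then so does $\mathbf c_t$, which contains $\mathbf c_{t-1}$. If layer $t$ is not faulty, then $\mathbf c_t$ also determines $M_t$, and hence $\mathbf C_{r+1}$. It follows that $\mathbf c_L$ determines $\mathbf C_T$ on these pairs.

Now let $G,G'\in\mathcal X$ have the same multiset of features $\mathbf c_L$. They have the same multiset of weights, so $G'=\pi G$ for some $\pi$. By the preceding paragraph, they are not separated by $T$ iterations.

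It remains to treat the readout. Apply Lemma A.1 in dimension $2d$ to pairs $(G,G')\in\mathcal X^2$. Take $g_j\equiv0$ for the hidden channels, followed by the $2d+1$ differences of output coordinates. Different multisets of features with equal outputs would give $2d+1$ misses, by Lemma A.2. For almost all parameters this never happens. ∎

### A.2 Reduction to a Single Pair of Nodes

Let $Q=\{\pm1\}^3$, a group under coordinatewise multiplication with identity $\mathbf 1$. Let $\gamma_a\in Q$ have $-1$ in coordinate $a$ only, and let $Q^\pm=\{q:q_1q_2q_3=\pm1\}$. For $q,r\in Q$ put
$$\operatorname{agr}(q,r)=\#\{a:q_a=r_a\}.$$
For $q\in Q^+$, this number is odd if $r\in Q^+$ and even if $r\in Q^-$.

A *template* is a weighted graph $H$ with node set $I\sqcup K\sqcup J$, where
$$I=\{i_q\}_{q\in Q},\qquad K=\{k_q\}_{q\in Q},\qquad J=J_0\sqcup J_1\sqcup J_2\sqcup J_3,$$
subject to four conditions. We call $J_1,J_2,J_3$ the *branches*, and the elements of $(I\times K)\cup(K\times I)$ the *cross pairs*.

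- **(T1)** $Q$ acts by automorphisms that preserve each $J_a$, with $gi_q=i_{gq}$ and $gk_q=k_{gq}$. The element $\gamma_b$ fixes every node of $J\setminus J_b$.
- **(T2)** All cross pairs have the same weight.
- **(T3)** Some automorphism exchanges $i_q$ and $k_q$ for all $q$.
- **(T4)** Some automorphism cyclically shifts the coordinates of $q$ in all $i_q$ and $k_q$, and shifts the branches accordingly.

For signs $\sigma,\tau$, let $I^\sigma$ and $K^\tau$ consist of the nodes indexed by $Q^\sigma$ and $Q^\tau$. Let $H^{\sigma\tau}$ be the subgraph induced on $I^\sigma\cup K^\tau\cup J$. The two graphs to be separated are
$$H^+=H^{++}\qquad\text{and}\qquad H^-=H^{+-}.$$

Run a network on all four graphs $H^{\sigma\tau}$. We say that it is *blind at layer $t$* if

1. $\mathbf c_t(u,v)$ is the same in all those graphs that contain $u$ and $v$, and
2. $\mathbf c_t$ is constant on the cross pairs.

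Every network is blind at layer $0$. At a blind layer we regard $\mathbf c_t$ as a single function. It is invariant under the automorphisms above, because they permute the four graphs and the network is permutation equivariant.

**Lemma A.3.** *At a blind layer, $H^+$ and $H^-$ have the same multiset of features.*

*Proof.* Pairs that avoid $K$ belong to both graphs. The cross pairs are equally many and share one feature. The automorphism $\gamma_1$ maps $K^+\times K^+$ onto $K^-\times K^-$. For $x\in J$, choose $b\in\{1,2,3\}$ with $x\notin J_b$. Then $\gamma_b$ maps $\{x\}\times K^+$ onto $\{x\}\times K^-$, and likewise for the reversed pairs. ∎

**Lemma A.4.** *Suppose a sum network is blind at layer $t-1$.*

*(i) $M_t(u,v)$, and hence $\mathbf m_t(u,v)$, is the same in all graphs $H^{\sigma\tau}$ that contain $u$ and $v$. If $\mathbf m_t$ is constant on the cross pairs, the network is blind at layer $t$.*

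*(ii) There are $\alpha_t,\beta_t\in\mathbb R^{\Delta_t}$ such that, for all $q,r\in Q$,*
$$\mathbf m_t(i_q,k_r)=\mathbf m_t(k_q,i_r)=\alpha_t+\beta_t\,(q_1r_1+q_2r_2+q_3r_3).$$

*Proof.* Write $\mathbf c=\mathbf c_{t-1}$.

(i) The contribution of the nodes $x\in J$ to $M_t(u,v)$ does not depend on $\sigma,\tau$. Consider the contribution of $I^\sigma$. If $u$ or $v$ lies in $I$, only one value of $\sigma$ is possible. Otherwise choose a branch $J_b$ that contains neither $u$ nor $v$.

For $x\in I$ we have $\mathbf c(u,\gamma_bx)=\mathbf c(u,x)$. Indeed, either $u\in J$ is fixed by $\gamma_b$, or $u\in K$ and both pairs are cross pairs. In the same way $\mathbf c(\gamma_bx,v)=\mathbf c(x,v)$. Since $\gamma_b$ exchanges $I^+$ and $I^-$, these two sets contribute equally. The same argument applies to $K$. The last assertion follows from the update rule.

(ii) By (i), $\mathbf m_t$ is a single invariant function. In $M_t(i_q,k_r)$, the nodes $x\in I$ contribute the features $\mathbf c(i_q,x)$, each paired with the constant cross feature. By (T1), this contribution is independent of $q$ and $r$. So are the contributions of $K$ and of $J_0$.

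For $x$ in a branch $J_a$, invariance under the $\gamma_b$ with $b\ne a$ shows that $\mathbf c(i_q,x)$ and $\mathbf c(x,k_r)$ depend on $q,r$ only through $q_a,r_a$. Applying $\gamma_a$ shows that the total contribution of $J_a$ depends only on $q_ar_a$. By (T4), it is the same function of $q_ar_a$ for all three branches. Every function of a sign is affine, which gives the formula on $I\times K$. Condition (T3) gives it on $K\times I$. ∎

An *odd family* is a continuous family of templates $H(w)$, $w\in S^{p-1}$, on a common node set, together with isomorphisms $\nu:H(w)\to H(-w)$ that fix every $i_q$ and send $k_q$ to $k_{-q}$.

We use the Borsuk–Ulam theorem in the following form: if $f:S^{p-1}\to\mathbb R^P$ is continuous and $P<p$, then $f(w)=f(-w)$ for some $w$.

**Proposition A.5.** *Let $H(w)$, $w\in S^{p-1}$, be an odd family. Suppose that a sum network is blind at all layers $t<T$ on every $H(w)$, and that $\sum_{t\ge T}\Delta_t<p$. Then it gives the same output to $H^+(w)$ and $H^-(w)$ for some $w$. In particular, taking $T=1$, this holds for every sum network of cost less than $p$.*

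*Proof.* Let $f(w)$ list the messages $\mathbf m_t(i_{\mathbf 1},k_{\mathbf 1})$, $T\le t\le L$, computed on $H^+(w)$. This map is continuous, so $f(w)=f(-w)$ for some $w$.

The map $\nu$ sends $H^-(w)$ onto $H^+(-w)$, and $(i_{\mathbf 1},k_{-\mathbf 1})$ to $(i_{\mathbf 1},k_{\mathbf 1})$. Thus $f(-w)$ lists the messages at $(i_{\mathbf 1},k_{-\mathbf 1})$ in $H^-(w)$.

If the network is blind on $H(w)$ at layer $t-1$, with $t\ge T$, then Lemma A.4 gives $\alpha_t+3\beta_t=\alpha_t-3\beta_t$. So $\beta_t=0$, and the network is blind at layer $t$. By induction it is blind at layer $L$, and Lemma A.3 applies. ∎

**Remark A.6.** Blindness is preserved if we append to $\mathbf c(u,v)$ any continuous function of the following data: $\mathbf c(v,u)$, $\mathbf c(u,u)$, $\mathbf c(v,v)$, the indicator of $u=v$, the row and column multisets of $u$ and $v$, and the multiset of all features.

Indeed, the row and column multisets of $u$ are the marginals of $M(u,u)$, so Lemma A.4(i) applies to them. By (T1) and (T3), they and $\mathbf c(u,u)$ are constant over $u\in I\cup K$. The multiset of all features is common to the four graphs, by Lemma A.3 and (T1). Hence the last assertion of Proposition A.5 holds even when these operations are free.

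### A.3 Proof of Theorem 5.1

**Construction.** Let $w\in S^d$ and $h=2^{s-1}$. Each node has a *position* in $\{0,\dots,2^T\}$. The set $I$ is at position $0$, the set $K$ is at position $2^T$, and $J_0$ is empty. Positions $h$ and $2^T-h$ are called *crossings*. They coincide if $s=T$, and otherwise they are not consecutive.

Each node in a branch has a left sign and a right sign. At each position strictly between $0$ and $2^T$, the branch $J_a$ contains the following nodes.

- At a crossing, it has one node $(j,\epsilon,\epsilon')$ for each $j\in\{1,\dots,d+1\}$, each left sign $\epsilon$ and each right sign $\epsilon'$.
- At any other position, it has one node with both signs $+$ and one with both signs $-$.

For the purposes of branch $a$, the right sign of $i_q$ and the left sign of $k_q$ are $q_a$. Within each branch, join two nodes at consecutive positions if the right sign of the first equals the left sign of the second.

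An edge at a crossing node $(j,\epsilon,\epsilon')$ has weight $3j+\epsilon\epsilon'w_j$. Other edges have weight $1$, cross pairs have weight $-1$, and all remaining pairs have weight $0$.

This defines a template $H(w)$. The element $\gamma_a$ reverses all signs in $J_a$. The automorphism (T3) reverses the order of the positions and exchanges left and right signs. Condition (T4) holds because the branches are identical. Let
$$\mathcal X_s=\{H^+(w),H^-(w):w\in S^d\}.$$
These graphs have at most $6\cdot2^T+24(d+1)$ nodes.

**Separation by 2-WL.** Choose $j$ with $w_j\ne0$, and let $A$ be the indicator matrix of the weights $1$ and $3j+w_j$. A walk of length $2^T$ in $A$ from $i_q$ to $k_r$ advances at every step. It stays in one branch and uses only nodes whose two signs agree. Branch $a$ contains one such walk if $q_a=r_a$, and none otherwise. Hence
$$A^{2^T}(i_q,k_r)=\operatorname{agr}(q,r).$$
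This is odd in $H^+(w)$ and even in $H^-(w)$. Cross pairs are recognized by their weight, so by (F) the two graphs are separated by $T$ iterations.

**Propagation of information.** At a blind layer $t$, call an ordered pair $(y,y')$ of positions *unlinked* if $y\ne y'$ and
$$\mathbf c_t(u,gv)=\mathbf c_t(u,v)\quad\text{for all $u$ at $y$, all $v$ at $y'$ and all }g\in Q.$$

*Claim. Suppose the network is blind at layer $t-1$, and that for every position $z$, at least one of $(y,z)$ and $(z,y')$ is unlinked at that layer. If $(y,y')=(0,2^T)$, then the network is blind at layer $t$. If the network is blind at layer $t$, then $(y,y')$ is unlinked at layer $t$.*

To prove this, write $\mathbf c=\mathbf c_{t-1}$. Taking $z=y$ shows that $(y,y')$ is unlinked at layer $t-1$. Fix $u$ at $y$, $v$ at $y'$ and $g\in Q$. Let $\pi$ act as the identity on each position $z$ for which $(z,y')$ is unlinked, and as $g$ on the other positions. Then $\pi u=u$ and $\pi v=gv$, and $\pi$ permutes the node sets of the four graphs $H^{\sigma\tau}$. For every node $x$ of such a graph containing $u$ and $v$,
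$$\big(\mathbf c(u,\pi x),\mathbf c(\pi x,gv)\big)=\big(\mathbf c(u,x),\mathbf c(x,v)\big).$$
Where $\pi$ is the identity, this holds because $(z,y')$ is unlinked. Elsewhere it holds because $(y,z)$ is unlinked and $\mathbf c$ is invariant. Thus $\mathbf m_t(u,gv)=\mathbf m_t(u,v)$. For $(y,y')=(0,2^T)$ this forces $\beta_t=0$ in Lemma A.4. Both assertions of the claim follow.

At layer $0$, positions that differ by more than $1$ are unlinked. If $|y-y'|>2^t$, every $z$ differs from $y$ or from $y'$ by more than $2^{t-1}$. By induction, the claim gives the following for every $w$.

**(∗)** At each layer $t<T$ the network is blind, and positions that differ by more than $2^t$ are unlinked.

**Part (a).** Let $s=T$. Reverse the right signs at the crossing and all signs at later positions, sending $k_q$ to $k_{-q}$. This is an isomorphism $H(w)\to H(-w)$, so the family is odd. If $\sum_{t\ge T}\Delta_t\le d$, which includes the case $L<T$, then (∗) and Proposition A.5 give a $w$ for which the network does not separate $H^+(w)$ from $H^-(w)$.

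**Part (b).** By (a) we may assume $s<T$. Suppose $L=T$ and $\Delta_s\le d$. Position $2^s=2h$ lies strictly between the crossings. Let $v_+,v_-$ be the two nodes of $J_1$ at this position, and put
$$f(w)=\mathbf m_s(i_{\mathbf 1},v_+),\qquad\text{computed on }H^+(w).$$
Reverse the right signs at the first crossing, all signs between the crossings, and the left signs at the second crossing. This is an isomorphism $H^+(w)\to H^+(-w)$ that fixes $i_{\mathbf 1}$ and exchanges $v_+$ and $v_-$. Applying the Borsuk–Ulam theorem to $f$ therefore gives a $w$ with
$$\mathbf m_s(i_{\mathbf 1},v_+)=\mathbf m_s(i_{\mathbf 1},v_-).$$

By (T1) and (T4), every pair of nodes at positions $(0,2^s)$ is an automorphic image of one of these two pairs. So $\mathbf m_s$ is constant on all of them. By (∗), the pair $(0,2^s)$ is unlinked at layer $s-1$, and hence it is unlinked at layer $s$.

For this $w$, we show by induction on $t=s,\dots,T$ that the network is blind at layer $t$, and that $(0,y)$ is unlinked there for all $y\ge2^t$. The case $t=s$ follows from the last paragraph and (∗).

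Let $t>s$ and $y\ge2^t$. If $z\ge2^{t-1}$, then $(0,z)$ is unlinked at layer $t-1$ by induction. If $z<2^{t-1}$, then $(z,y)$ is unlinked at that layer by (∗). The claim, applied first to $(0,2^T)$ and then to $(0,y)$, completes the step.

The network is thus blind at its last layer. By Lemma A.3 it does not separate $H^+(w)$ from $H^-(w)$. ∎

### A.4 Proof of Theorem 6.1

**Upper bounds.** For $T\ge2$, apply Theorem 4.1 with $d=n^2D$. For $T=1$, two lists of $n$ pairs of weights form a point of $\mathbb R^{4nD}$. By Lemmas A.1 and A.2, almost every layer of width $4nD+1$ is injective on the corresponding multisets. The readout is treated as in Theorem 4.1.

**Lower bounds.** In each case we construct an odd family over $S^{p-1}$ for which $H^+(w)$ and $H^-(w)$ are always separated by $T$ iterations. Proposition A.5 then shows that the cost is at least $p$.

The three constructions have a common part. Let $e$ be the first basis vector of $\mathbb R^D$. A node of $J_a$ with signs $(\epsilon,\epsilon')$ is joined by *gadget edges* to each $i_q$ with $q_a=\epsilon$ and each $k_r$ with $r_a=\epsilon'$. Cross pairs have weight $-e$, and unspecified pairs have weight $0$. Isolated nodes are added to $J_0$ if needed to reach $n$ nodes.

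The element $\gamma_a$ reverses both signs in $J_a$, the automorphism (T3) exchanges the two signs, and (T4) shifts the branches. All of these fix $J_0$. The map $\nu$ reverses $\epsilon'$. For separation, it suffices to show that $\mathbf C_T(i_q,k_r)$ determines $\operatorname{agr}(q,r)$.

*One iteration.* Let $m=\lfloor(n-8)/12\rfloor$ and $w=(w_j)_{j\le m}$, with $w_j\in\mathbb R^D$. Each branch consists of nodes $(j,\epsilon,\epsilon')$, whose gadget edges have weight $3je+\epsilon\epsilon'w_j$.

If $w_j\ne0$, exactly $\operatorname{agr}(q,r)$ nodes are joined to both $i_q$ and $k_r$ with weight $3je+w_j$. Here $p=mD$.

*Two iterations.* Let $m=\lfloor n/24\rfloor$ and $m'=n-8-12m$. Each branch consists of nodes $(y,\epsilon,\epsilon')$ with $y\le m$, and $J_0=\{1,\dots,m'\}$. Gadget edges have weight $e$. Number the pairs $(y,z)$, $z\in J_0$, by positive integers $j=j(y,z)$. Join $(y,\epsilon,\epsilon')$ to $z$ with weight $3je+\epsilon\epsilon'w_j$.

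Choose $j=j(y,z)$ with $w_j\ne0$, and *mark* each node whose row contains the weight $3je+w_j$. The marked nodes of each branch are $(y,+,+)$ and $(y,-,-)$. The color $\mathbf C_1(x,v)$ determines whether $x$ is marked. So $\mathbf C_2(i_q,k_r)$ determines the number of marked nodes with gadget edges to both $i_q$ and $k_r$, which is $\operatorname{agr}(q,r)$. Here $p=mm'D\ge\lfloor n/24\rfloor(n/2-8)D$.

*Three or more iterations.* Let $m=\lfloor(n-20)/2\rfloor$. Each branch consists of four nodes $(\epsilon,\epsilon')$, and gadget edges have weight $e$. The set $J_0$ contains nodes $(\eta,y)$ with $\eta=\pm1$ and $y\le m$. Join $(\epsilon,\epsilon')$ to every node $(\epsilon\epsilon',y)$ with weight $-2e$.

Number the triples $(y,y',\pm1)$ by positive integers. Give the ordered pair $((\eta,y),(\eta',y'))$ the weight
$$3je+\eta w_j,\qquad j=j(y,y',\eta\eta').$$
In this construction $\nu$ also reverses $\eta$.

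If $w_j\ne0$, the weight $3je+w_j$ occurs in the row of exactly one node $z$, which has $\eta=+1$. The color $\mathbf C_1(x,v)$ determines whether $x=z$. Hence $\mathbf C_2(x,v)$ determines whether $x$ is joined to $z$ with weight $-2e$. For a branch node, this means $\epsilon=\epsilon'$. As before, $\mathbf C_3(i_q,k_r)$ determines $\operatorname{agr}(q,r)$. Here $p=2m^2D\ge(n-21)^2D/2$. ∎

### A.5 Proof of Theorem 6.2

The two families are semialgebraic, of dimension at most $6n$ and $3n$. So the upper bounds follow from Theorem 4.1. For the lower bounds we again use Proposition A.5. Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$.

**Part (a).** Let $p=\lfloor(n-8)/12\rfloor\geq1$ and $w\in S^{p-1}$. In $\mathbb R^3\times\mathbb R^3$, place $i_q$ at $(q,0)$ and $k_q$ at $(0,q)$. The branch $J_a$ consists of the points
$$R\,(\epsilon e_a,\epsilon'e_a),\qquad R=3j+\tfrac14\epsilon\epsilon'w_j,\qquad 1\le j\le p,\quad\epsilon,\epsilon'=\pm1.$$
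The remaining $n-8-12p$ points form $J_0$ and lie at the origin.

The distance matrix is a template. All cross distances equal $\sqrt6$. The required automorphisms are the isometries $(x,y)\mapsto(gx,gy)$, $(x,y)\mapsto(y,x)$, and the simultaneous cyclic shift of coordinates. The isometry $(x,y)\mapsto(x,-y)$ shows that the family is odd.

The squared distance from $i_q$ to the displayed point is
$$2\left(R-\tfrac12\epsilon q_a\right)^2+\tfrac52,$$
and the same formula holds for $k_r$ with $\epsilon'r_a$ in place of $\epsilon q_a$. In $H^\pm(w)$, a nonzero squared distance involving a branch point exceeds $12$. The other squared distances are $0$, $3$ or $8$, except at cross pairs. So cross pairs are recognized by their weight.

Choose $j$ with $w_j\ne0$, and let $\lambda^2=2(3j-\frac12+\frac14w_j)^2+\frac52$. The intervals $3j\pm\frac12+[-\frac14,\frac14]$ are pairwise disjoint. Hence a point is at distance $\lambda$ from both $i_q$ and $k_r$ exactly when it lies in some branch $J_a$, has index $j$, and satisfies $q_a=\epsilon=\epsilon'=r_a$. There are $\operatorname{agr}(q,r)$ such points, so one iteration separates $H^+(w)$ from $H^-(w)$.

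**Part (b).** By scaling we may take $\kappa=1.3$.

*The skeleton.* Start with two centers $o,o'$. For each $a\in\{1,2,3\}$ and all signs $\epsilon,\epsilon'$, add

- a vertex $f_{a,\epsilon}$ adjacent to $o$, and a vertex $f'_{a,\epsilon'}$ adjacent to $o'$;
- a vertex $z_{a,\epsilon,\epsilon'}$ adjacent to $f_{a,\epsilon}$ and $f'_{a,\epsilon'}$;
- a leaf $y_{a,\epsilon,\epsilon'}$ adjacent to $z_{a,\epsilon,\epsilon'}$.

We first draw this fixed graph as an induced subgraph of the grid $\mathbb Z^3$, with all edges replaced by paths of a common length $\ell$.

Place the vertices at distant lattice points. At each vertex draw one unit stub per incident edge, in distinct coordinate directions. The stubs from $o$ towards $f_{a,\epsilon}$ and from $o'$ towards $f'_{a,\epsilon}$ point in direction $\epsilon e_a$.

Connect matching stubs one pair at a time. From each of the two free ends, continue straight for length $\frac12$, and then move by $\frac12$ in each of the other two coordinate directions. This reaches the grid on $(\mathbb Z+\frac12)^3$, which is connected and disjoint from the grid on $\mathbb Z^3$. So the two ends can be joined by a simple path that avoids the rest of the drawing. Scale by $2$ and repeat.

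Next scale by a large multiple $N$ of $32$. The path lengths are now even and differ by $O(N)$. On each path choose one scaled grid edge. In its middle half, insert $N/8$ coplanar rectangular detours of width $2$, separated by gaps of length $2$, with integer heights between $0$ and $N/16$. They can add any even length up to $N^2/64$, and they stay at distance at least $N/8$ from all other scaled grid edges and their detours.

For large $N$ we can therefore make all lengths equal. The resulting subgraph is induced, and within distance $3$ of a skeleton vertex it contains only the straight stubs of that vertex.

*The cloud.* Take the lattice points of the drawing. Replace $o$ by the four points $i_q=o+q/2$ and $o'$ by the four points $k_q=o'+q/2$, where $q\in Q^+$. Let $n_0$ be the number of points so far. Put $p=\lfloor(n-n_0)/12\rfloor$, which we may assume positive, and let $w\in S^{p-1}$.

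On the ray that continues the path beyond the leaf $y_{a,\epsilon,\epsilon'}$, add a cluster of $p$ points. Their distances from the leaf are
$$\frac12+\frac{3j+\epsilon\epsilon'w_j}{16p}\in\Big(\frac12,\frac34\Big],\qquad 1\le j\le p.$$
Complete the cloud to $n$ points by distant isolated points, which form $J_0$.

The nonzero distances below the cutoff are exactly the following:

- distance $1$ between consecutive lattice points of a path;
- distance $\sqrt3/2$ between $i_q$ and $o+q_ae_a$, and between $k_q$ and $o'+q_ae_a$;
- the displayed distances from a leaf to its cluster;
- distances of at most $\frac14$ within a cluster.

Use this list to define an abstract weighted graph $H(w)$ in which $q$ ranges over all of $Q$. Its diagonal is $0$, and unlisted pairs have weight $\kappa$. Let $J_a$ consist of the paths and clusters with first index $a$.

Since all paths have length $\ell$, this is a template. The element $\gamma_a$ reverses both signs in branch $a$, the automorphism (T3) exchanges the two signs and the two sides, and (T4) shifts the branches. Reversing $\epsilon'$ shows that the family is odd. Our cloud realizes $H^+(w)$, and $H^-(w)\cong H^+(-w)$ is realized as well.

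*Separation.* Choose $j$ with $w_j\ne0$. Let $A$, $B$ and $\Lambda$ be the indicator matrices of the weights $1$, $\sqrt3/2$ and $\frac12+\frac{3j+w_j}{16p}$. The matrix $\Lambda^2$ is diagonal, and among the lattice points it selects exactly the leaves $y_{a,\epsilon,\epsilon}$.

Put $Y=BA^{3\ell-1}\Lambda^2$. The row of $Y$ at $i_q$ or $k_q$ is the indicator of the three leaves $y_{a,q_a,q_a}$, and all other rows vanish. So the entries of $YY^\top$ are the numbers $\operatorname{agr}(q,r)$ on $(I\cup K)^2$, and zero elsewhere.

The value $2$ occurs in $H^-(w)$ but not in $H^+(w)$. By (F), the graphs are separated by $T_0=\lceil\log_2(6\ell+4)\rceil$ iterations. ∎

### A.6 Proof of Theorem 6.3

Take either of the first two constructions of Section A.4, or either construction of Section A.5. Let $p$ be its number of parameters. We show that a network of cost $P$ fails whenever $4P+1\le\lfloor p/3\rfloor$, which implies the theorem.

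Choose three disjoint blocks of $4P+1$ coordinates of $\mathbb R^p$. Let branch $a$ use its own unit vector $w^a$, supported on block $a$, and write $\mathbf w=(w^1,w^2,w^3)$. The graph $H(\mathbf w)$ satisfies (T1)–(T3).

It is still true that 2-WL separates $H^+(\mathbf w)$ from $H^-(\mathbf w)$. In each branch choose an index $j$ with $w^a_j\ne0$. The corresponding weight occurs in no other branch, because the blocks are disjoint. The earlier counting arguments apply with these three weights in place of one.

Lemmas A.3 and A.4(i) use neither summation nor (T4), so they remain valid. For $g\in Q$ write $g\mathbf w=(g_1w^1,g_2w^2,g_3w^3)$. Multiplying $\epsilon'$ by $g_a$ in branch $a$, and sending $k_q$ to $k_{gq}$, gives an isomorphism $H(\mathbf w)\to H(g\mathbf w)$ that fixes $I$.

Let $f(\mathbf w)\in\mathbb R^P$ list all messages at $(i_{\mathbf 1},k_{\mathbf 1})$ in $H^+(\mathbf w)$. If the network is blind on $H(\mathbf w)$ at layer $t-1$, then
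$$\mathbf m_t(k_q,i_r)=\mathbf m_t(i_q,k_r)=\mathbf m_t(i_{\mathbf 1},k_{qr}).$$
By the isomorphism with $g=qr$, this is the layer-$t$ part of $f(qr\,\mathbf w)$. So if $f$ is constant on the orbit $Q\mathbf w$, then the network is blind at every layer, and it does not separate $H^+(\mathbf w)$ from $H^-(\mathbf w)$.

We find such an orbit by the standard Borsuk–Ulam argument for a product of spheres (see Fadell and Husseini, 1988). Fix $w^1$, let $w^2$ range over $S^{4P}$, and let $w^3$ range over a subsphere $S^{2P}$. For each of the three characters $\chi(\sigma,\tau)\in\{\sigma,\tau,\sigma\tau\}$, form
$$\sum_{\sigma,\tau=\pm1}\chi(\sigma,\tau)\,\Big(f(w^1,\sigma w^2,\tau w^3),\ f(-w^1,\sigma w^2,\tau w^3)\Big)\in\mathbb R^{2P}.$$
Together these maps define a section of the bundle $\big(\xi\oplus\xi'\oplus(\xi\otimes\xi')\big)^{\oplus2P}$ over $\mathbb{RP}^{4P}\times\mathbb{RP}^{2P}$, where $\xi,\xi'$ are the tautological line bundles of the two factors. In the cohomology ring $\mathbb F_2[x,y]/(x^{4P+1},y^{2P+1})$, its top Stiefel–Whitney class is
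$$\big(xy(x+y)\big)^{2P}=x^{4P}y^{2P}\ne0.$$
Hence the section has a zero $\mathbf w$. By Fourier inversion, $f(g\mathbf w)$ then depends only on $g_1$.

It remains to remove the dependence on $g_1$. We do so by a variant of blindness that allows it. Call the network *nearly blind* at layer $t$ if condition 1 of blindness holds, and $\mathbf c_t(i_q,k_r)$ and $\mathbf c_t(k_q,i_r)$ depend only on $q_1r_1$. This is not enough with three branches, since a pair of nodes can occupy both of the branches $2$ and $3$. However, the two lemmas use the constancy of the cross features only in the following places, and in each of them a suitable branch is available.

- In Lemma A.4(i), for the contribution of $I$, constancy is used only when $u$ or $v$ lies in $K$. Then at most one of $u,v$ lies in $J$, so we can choose $b\in\{2,3\}$. Applying $\gamma_b$ to one node of a cross pair does not change $q_1r_1$, so the argument goes through. When both $u$ and $v$ lie in $J$, any unoccupied branch works, and no cross feature occurs. The contribution of $K$ is symmetric.
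- In Lemma A.3, constancy is used only to compare the cross pairs. Applying $\gamma_2$ to the node in $K$ matches the cross pairs of $H^+$ with those of $H^-$ and preserves their features.

Thus both lemmas hold for near blindness, with "constant on the cross pairs" replaced by "depending only on $q_1r_1$". At the zero $\mathbf w$, the displayed formula for the cross messages shows inductively that they depend only on $q_1r_1$. The network is therefore nearly blind at every layer, and it gives the same output to $H^+(\mathbf w)$ and $H^-(\mathbf w)$. ∎
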